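\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hyp}{\mathit{hyp}}
\newcommand{\Append}{\textsc{Append}}
\newcommand{\Promote}{\textsc{Promote}}
\newcommand{\Refine}{\textsc{Refine}}
\newcommand{\Fit}{\textsc{Fit}}

\begin{document}

\begin{frontmatter}

\title{Learning Horn Formulas with a Nearly Quadratic Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A definite Horn formula with $m$ implications over $n$ variables is known to be learnable with $O(m^2n)$ closure or membership queries and $O(mn)$ equivalence queries. We give a randomized, always correct algorithm that runs in expected polynomial time and asks an expected total of $O(m^2k\log n)$ closure and equivalence queries, where $k$ is the average size of an antecedent. The consequents are unrestricted. Every hypothesis is a definite Horn formula with at most $m$ implications, and the output is the Guigues-Duquenne basis. With membership queries in place of closure queries the bound grows by an additive $O(mn)$, and this term is necessary. In terms of the length $s$ of the formula, the known bound $O(s^3)$ becomes $O(s^2\log s)$ in both models. We also show that, for $k$ between a constant and $m^{1-\varepsilon}$, every learner whose hypotheses have at most $m$ implications needs $\Omega(m^2k)$ queries.
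\end{abstract}

\begin{keyword}
Query learning \sep Horn formulas \sep closure queries \sep attribute efficiency
\end{keyword}

\end{frontmatter}

\section{Introduction}

In Angluin's model of exact learning \cite{Angluin}, an algorithm must identify a hidden concept by questioning a teacher. Once a class is known to be learnable in polynomial time, the natural next problem is to find out how many questions are really needed. We study this problem for Horn formulas.

Angluin, Frazier and Pitt \cite{AFP} learn a Horn formula with $m$ implications over $n$ variables from $O(m^2n)$ membership queries and $O(mn)$ equivalence queries. Arias and Balc\'azar \cite{AB} showed that this algorithm, known as AFP, outputs the canonical basis of Guigues and Duquenne \cite{GD}. The work closest to ours is that of Arias, Balc\'azar and T\^\i rn\u{a}uc\u{a} \cite{ABT}. They introduced the closure query, which returns all the consequences of a set of variables, and gave an algorithm \textit{ClH} that asks $O(m^2n)$ closure queries and $O(mn)$ equivalence queries. They proposed the model as a step towards deciding whether the query complexity of AFP can be improved, and left that question open.

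To our knowledge, $O(m^2n)$ is still the best published bound for polynomial-time learners with Horn hypotheses. Bshouty, Goldman, Hancock and Matar \cite{BGHM} study the number of equivalence queries when polynomially many membership queries are allowed. Arias, Feigelson, Khardon and Servedio \cite{AFKS} study certificates, which govern query complexity when running time is ignored. The general technique of Blum, Hellerstein and Littlestone \cite{BHL} makes irrelevant variables cheap, but does not help when all variables are relevant. If every antecedent has at most $k$ variables, one can ask for the closures of all sets of at most that size. One can also run Winnow \cite{Littlestone} over all short clauses, which needs few queries but uses hypotheses that are not Horn. Both methods enumerate at least $\binom nk$ sets.

Our main result replaces the factor $n$ in the bound of \cite{ABT} by $k\log n$, where $k$ is the \emph{average} size of an antecedent. The running time is polynomial for every $k$, and neither $m$ nor $k$ has to be known. A variant works with membership queries, and so improves on AFP as well. For example, with $n$ implications whose antecedents have polylogarithmic size, the number of queries drops from $O(n^3)$ to $n^2$ times a polylogarithmic factor in both models. Our algorithms are randomized and their bounds hold in expectation. When $k$ is proportional to $n$ they give no gain.

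We complement these results with two lower bounds. The first shows that, for $k$ between a constant and $m^{1-\varepsilon}$, the main result is optimal up to a logarithmic factor among learners whose hypotheses have at most $m$ implications. AFP and \textit{ClH} are learners of this kind. The second shows that a logarithmic dependence on $n$ is impossible with membership queries.

We use four known ideas: the ordered list of negative examples of \cite{AFP,ABT}, the multiplicative weights of Winnow \cite{Littlestone}, the checking of a random fraction of the predictions as in label efficient prediction \cite{HP,CLS}, and binary search for relevant variables \cite{BHL}. Two difficulties arise in combining them. The implication that a stored example violates can change as the example is refined, so Winnow has no fixed target. Also, the predictions of Winnow need not be expressible by a small Horn formula.

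\section{Preliminaries}

Let $V$ be a set of $n\ge2$ variables. We identify an assignment with the set of variables that it makes true. Logarithms are in base 2.

\subsection{Horn Logic and Closures}

A definite Horn formula is a conjunction of implications $\alpha\to\beta$, with $\alpha,\beta\subseteq V$ and $\beta\ne\emptyset$. A set $x$ \emph{violates} $\alpha\to\beta$ if $\alpha\subseteq x$ and $\beta\not\subseteq x$. Throughout, the target is a formula $T$ with $m\ge1$ implications, and
\[
 \ell=\sum_{(\alpha\to\beta)\in T}\max(1,|\alpha|),\qquad k=\ell/m .
\]
Thus $1\le k\le n$. Our upper bounds hold for every representation $T$ of the target function.

A set is \emph{closed} if it violates no implication of $T$, and \emph{negative} otherwise. The set $V$ is closed, and intersections of closed sets are closed. Hence each $x$ has a least closed superset $x^\star$, its \emph{closure}.

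Every definite Horn function has a canonical representation with the least possible number of implications, its Guigues-Duquenne (GD) basis \cite{GD}. It can be computed in polynomial time from any definite Horn formula for the function; see \cite{AB}.

\subsection{Queries}

A closure query (CQ) on $x$ returns $x^\star$. A standard membership query (SMQ) tells whether $x$ is closed, so one CQ simulates one SMQ. A standard equivalence query (SEQ) presents a hypothesis. The answer is YES if it is equivalent to $T$, and otherwise a set on which the two disagree. A learner finishes when it receives YES.

The target is fixed in advance. The teacher may choose each counterexample knowing the whole history, including the past random choices of the learner.

\subsection{Separating Negative Examples}

The following relation underlies the analysis in \cite{AFP,ABT}.

\begin{definition}
A set $x$ \emph{respects} a set $y$ if $(x\cap y)^\star\subseteq x$.
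\end{definition}

\begin{proposition}\label{p:respect}
The following statements hold.
\begin{enumerate}
\item If $x$ respects $y$, then it respects every subset of $y$.
\item Every closed set respects $y$. If $x$ and $x'$ respect $y$, so does $x\cap x'$.
\item If $x$ respects $y$, no implication of $T$ is violated by both $x$ and $y$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two follow from monotonicity of the closure. For the third, if $\alpha\to\beta$ is in $T$ and $\alpha\subseteq x\cap y$, then $\beta\subseteq(x\cap y)^\star\subseteq x$.
\end{proof}

\section{Learning from Fewer Closure and Equivalence Queries}

Algorithm \textit{ClH} keeps a list of negative examples. It intersects each counterexample with them in order, until it obtains a smaller negative example. This can be expensive even when the antecedents are short.

\begin{example}
Let $T=\{a_i\to f\mid 1\le i\le m\}$, and let $W$ consist of the other $n-m-1$ variables. The teacher first supplies the sets $\{a_i\}\cup W$, and then removes the variables of $W$ from them one at a time. Each change to the $i$-th set costs \textit{ClH} at least $i$ queries. The total is $\Omega(m^2|W|)$, although $k=1$.
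\end{example}

We shall predict which member of the list a counterexample refines, and search the list only occasionally.

\begin{theorem}\label{t:main}
There is a randomized algorithm that, given only $V$, learns every definite Horn formula in expected polynomial time with an expected total of
\[
 O(m^2k\log n)=O(m\ell\log n)
\]
closure and equivalence queries. Every hypothesis is a definite Horn formula with at most $m$ implications and is entailed by the target. The output is always the GD basis. If $m$ and $k$ are given, the same total can be achieved with an expected $O(mn)$ equivalence queries.
\end{theorem}

The proof takes up the rest of this section. We first analyze a single run with three parameters: integers $M,r\ge1$ and a rational $w_0\in(0,1]$.

\subsection{Slots and Their Updates}\label{ss:slots}

The algorithm keeps a set $R\subseteq V$, which only grows, and an ordered list of \emph{slots}, initially empty. We write $j<i$ when slot $j$ precedes slot $i$. Slot $i$ holds:
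\begin{itemize}
\item a negative set $y_i$, which only shrinks, and a closed set $p_i\supseteq y_i$;
\item a weight $w_i(v)$ for each $v\in y_i$, initially $w_0$;
\item a list $Z_i$ of closed sets, initially empty;
\item a list $B_i$ of counterexamples, its \emph{bucket}, initially empty.
\end{itemize}
Let $X_i$ be the intersection of the members of $B_i$, or $V$ if there are none. Put
\[
 u_i=R\cap y_i\cap X_i,\qquad
 d_i(x)=\sum_{v\in y_i\setminus x}w_i(v),\qquad
 \hyp=\bigwedge_i\,(u_i\to p_i).
\]
A set $x$ may be stored in $B_i$ only if $u_i\not\subseteq x$ at that moment.

We say that $x$ \emph{hits} slot $i$ if $p_i\not\subseteq x$ and $x\cap y_i$ is negative. Testing this takes one query. We say that slot $i$ \emph{claims} $x$ if $p_i\not\subseteq x$ and $d_i(x)<1$. A claim is our prediction of a hit, and takes no query. Two facts follow from the definitions:
\begin{itemize}
\item if $x$ does not hit slot $i$, then $x$ respects $y_i$;
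\item if $x$ hits slot $i$ and is not claimed by it, then $d_i(x)\ge1$.
\end{itemize}

The following three operations are called \emph{updates}.

\paragraph{$\Append(x)$}
This requires that $x$ is negative and hits no slot. Create a slot with set $x$ at the end of the list.

\paragraph{$\Promote(i,z)$}
This requires that $z$ is closed, $z\subseteq y_i$ and $d_i(z)<2$. Double $w_i(v)$ for every $v\in y_i\setminus z$, add $z$ to $Z_i$, and empty $B_i$.

\paragraph{$\Refine(i,x)$}
This requires that $x$ hits no slot before $i$ and that $x\cap y_i$ is negative. It also requires that $d_i(x)\ge1$, or else that $x=X_i$ and $|B_i|=r$. Call an entry $z$ of $Z_i$ \emph{endangered} if $z\cap y_i$ is closed but $z\cap y_i\cap x$ is negative. Unless $Z_i$ is empty, draw $2M$ of its entries independently and uniformly, and test them. If an endangered $z$ is found, \emph{insert} one new slot with set $z\cap y_i\cap x$ immediately before slot $i$, and leave $y_i$ unchanged. Otherwise \emph{commit}: replace $y_i$ by $y_i\cap x$. In both cases empty $B_i$.

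\medskip
One more operation is allowed, and is not counted as an update. If $z$ is closed and $y_i\cap z$ is negative, we may \emph{trim} $y_i$ by $z$, that is, replace it by $y_i\cap z$. A run is abandoned as soon as an update attempts to create an $(M+1)$-st slot.

\begin{lemma}\label{l:slots}
These operations preserve the property that $y_i$ respects $y_j$ whenever $j<i$. Consequently, the sets of different slots violate disjoint nonempty sets of implications of $T$. There are at most $m$ slots, and a run with $M\ge m$ is never abandoned.
\end{lemma}

\begin{proof}
We use Proposition~\ref{p:respect}. An appended set respects all the earlier ones. A commit or a trim intersects $y_i$ with a set that respects all earlier sets, so the result respects them too. Later sets respect every subset of $y_i$.

An inserted set $y=(z\cap y_i)\cap x$ respects the earlier sets, because $x$ does and $z\cap y_i$ is closed. The sets after slot $i$ respect $y$ because $y\subseteq y_i$. Finally, $y_i$ respects $y$ because $y^\star\subseteq z\cap y_i\subseteq y_i$. The consequences follow from part 3 of the proposition.
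\end{proof}

Let $\rho$ be a fixed upper bound on $|R|$, and define
\[
 \lambda=\log(4/w_0),\qquad U=\ell\lambda+M\,(1+nw_0+\rho/r).
\]

\begin{lemma}\label{l:updates}
The expected number of updates in a run is $O(U)$.
\end{lemma}

\begin{proof}
Let $P$ be the number of promotions. A weight is doubled only when it is below 2, so each weight is doubled at most $\lambda$ times. Each promotion doubles some weight, since $z$ is closed and $y_i$ is not. Hence $P\le Mn\lambda$, and in particular $\E[P]$ is finite.

We first bound the other updates in terms of $P$. At most $M+1$ updates attempt to create a slot. At most $M$ of them are insertions, as the first slot is appended. The total weight of a slot starts at no more than $nw_0$, and a promotion adds less than 2. A commit with $d_i(x)\ge1$ removes weight at least 1. So there are at most $Mnw_0+2P$ such commits.

Any other commit has $x=X_i$ and $|B_i|=r$. Whenever a set $x'$ is stored in $B_i$, mark it with a variable of $u_i\setminus x'$. This variable belongs to all sets then in the bucket, so the members of a bucket have distinct marks. The commit leaves all $r$ marks outside $y_i$ and empties the bucket. These variables can therefore never be marks in this slot again. All marks lie in $R$, so there are at most $M\rho/r$ such commits.

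It remains to show that $\E[P]\le2\ell\lambda$. Say that a commit \emph{breaks} the entries of $Z_i$ that were endangered in that call. Let $b$ be the total number of breakages. When an entry $z$ is added to $Z_i$, the set $z\cap y_i=z$ is closed. Trims keep $z\cap y_i$ closed, and so do commits that do not break $z$.

Consider the final value of $y_i$, and an implication $\alpha\to\beta$ of $T$ that it violates. If an entry $z$ of $Z_i$ was never broken, then $\alpha\not\subseteq z$, since otherwise the closed set $z\cap y_i$ would violate $\alpha\to\beta$. As $\alpha$ was always contained in $y_i$, the promotion that added $z$ doubled the weight of a variable of $\alpha$. Thus at most $|\alpha|\lambda$ entries of $Z_i$ were never broken. Different slots give different implications by Lemma~\ref{l:slots}, so
\begin{equation}\label{e:P}
 P\le b+\ell\lambda .
\end{equation}

Now condition on the history up to the draws in one call of \Refine. Let $t=|Z_i|>0$, and let $\varphi$ be the fraction of endangered entries. The expected number of breakages in this call is $t\varphi(1-\varphi)^{2M}$. The probability of an insertion is at least the probability that exactly one draw is endangered, and hence at least $2M\varphi(1-\varphi)^{2M}$. So the expected number of breakages is at most the expected charge, if we charge $t/(2M)$ for an insertion and nothing for a commit.

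There are at most $M$ insertions, and always $t\le P$, so the total charge is at most $P/2$. Summing over all calls gives $\E[b]\le\E[P]/2$. With \eqref{e:P}, this yields $\E[P]\le2\ell\lambda$.
\end{proof}

\subsection{The Algorithm}

With closure queries we start from $R=\emptyset$. We keep $p_i=y_i^\star$, asking one query whenever $y_i$ is created or changed. We need one subroutine.

\paragraph{$\Fit(i,x)$}
This requires $d_i(x)<2$. If $(x\cap y_i)^\star\subseteq y_i$, call $\Promote(i,(x\cap y_i)^\star)$ and return. Otherwise, repeat the following while $(x\cap y_i\cap R)^\star\subseteq y_i$. By binary search along a maximal chain from $x\cap y_i\cap R$ to $x\cap y_i$, find consecutive members $S$ and $S\cup\{v\}$ with
\[
 S^\star\subseteq y_i\quad\text{and}\quad(S\cup\{v\})^\star\not\subseteq y_i ,
\]
and add $v$ to $R$. When the loop ends, trim $y_i$ by $z=(x\cap y_i\cap R)^\star$.

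\medskip
Every variable $v$ added to $R$ occurs in an antecedent of $T$. Indeed, $S^\star\cup\{v\}$ lies in $y_i$ and its closure does not, so it violates some implication. The antecedent of that implication contains $v$, because $S^\star$ is closed. We may therefore take $\rho=\min(n,\ell)$.

The trim is legal. We have $x\cap y_i\cap R\subseteq y_i\cap z\subseteq z$, so the closure of $y_i\cap z$ is $z$, which is not contained in $y_i$. The same inclusions show that, after a call of \Fit\ that trims,
\begin{equation}\label{e:fit}
 p_i=(x\cap y_i\cap R)^\star=(y_i\cap R)^\star .
\end{equation}

A run is described in Algorithm~\ref{a:main}.

\begin{algorithm}[ht]
Repeatedly execute the first of the following steps that applies.
\begin{enumerate}
\item \emph{Some $x\in B_i$ is claimed by a slot $j<i$.}
If $x$ respects $y_j$, call $\Fit(j,x)$. Otherwise delete $x$ from $B_i$.

\item \emph{Some slot $i$ has $d_i(X_i)\ge1$ or $|B_i|=r$.}
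If $X_i$ hits a slot before $i$, call $\Refine(j,X_i)$ for the first such slot $j$. Otherwise call $\Promote(i,X_i\cap y_i)$ if $X_i\cap y_i$ is closed, and $\Refine(i,X_i)$ if it is not.

\item \emph{Some slot $i$ has $u_i^\star\ne p_i$.} Call $\Fit(i,X_i)$.

\item Ask an SEQ with $\hyp$. On YES, stop. On a counterexample $x$:
\begin{enumerate}
\item If no slot claims $x$, call $\Refine(j,x)$ for the first slot $j$ that $x$ hits, or $\Append(x)$ if there is none.
\item Otherwise let $i$ be the first slot that claims $x$. With probability $1/r$, \emph{audit} $x$: test whether it hits a slot before $i$, and if so call $\Refine(j,x)$ for the first such slot $j$. If \Refine\ was not called, store $x$ in $B_i$.
\end{enumerate}
\end{enumerate}
\caption{One run with parameters $M$, $r$, $w_0$}
\label{a:main}
\end{algorithm}

\begin{lemma}\label{l:legal}
Every hypothesis is entailed by $T$, and every operation of Algorithm~\ref{a:main} meets its requirements.
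\end{lemma}

\begin{proof}
At Step 4 we have $p_i=u_i^\star$ for all $i$. So $T$ entails $\hyp$, and the counterexample $x$ is negative and satisfies $\hyp$. If slot $i$ claims $x$, then $p_i\not\subseteq x$. Hence $u_i\not\subseteq x$, and $x$ may be stored.

Just before $x$ is stored, $|B_i|<r$ and $d_i(X_i)<1$, since Step 2 did not apply. Also $d_i(X_i\cap x)\le d_i(X_i)+d_i(x)<2$. No other operation increases $|B_i|$ or $d_i(X_i)$, because a promotion empties the bucket. Therefore $|B_i|\le r$ and $d_i(X_i)<2$ at all times. This justifies the calls of \Fit\ and \Promote.

In Step 4, \Refine\ is called on the first slot that $x$ hits, and this slot $j$ does not claim $x$. So $d_j(x)\ge1$. The same argument covers $\Refine(j,X_i)$ in Step 2, once we show that no slot $j<i$ claims $X_i$. If one did, some $x\in B_i$ would have $p_j\not\subseteq x$ and $d_j(x)\le d_j(X_i)<1$, and Step 1 would have applied. The requirements of $\Refine(i,X_i)$ and \Append\ are checked by the algorithm.
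\end{proof}

\begin{lemma}\label{l:eq}
In a run, the expected number of SEQs is $O(rU)$, and the expected number of audits is $O(U)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the number of updates. Call a counterexample handled in Step 4(b) \emph{bad} if, on arrival, it hits a slot before the first slot that claims it. The decision to audit is made after the counterexample is chosen. Hence each bad counterexample causes an immediate update with conditional probability $1/r$. The expected number of bad counterexamples is thus at most $r\,\E[\nu]$.

Only bad counterexamples are deleted in Step 1. To see this, let $x$ be stored in $B_i$ and not bad. On arrival it respects every $y_j$ with $j<i$, and these sets only shrink. While $x$ stays in $B_i$, any slot inserted before $i$ comes from a call $\Refine(j,\cdot)$ with $j<i$, since $\Refine(i,\cdot)$ empties $B_i$. The inserted set is then a subset of $y_j$. So $x$ continues to respect all sets before slot $i$, and is not deleted.

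A counterexample that is not stored causes an update. Among those that are stored and not deleted in Step 1, at most $r\nu$ disappear when a bucket is emptied. At most $r$ per slot stay forever, and there are at most $\nu$ slots. The expected number of counterexamples is therefore at most $(3r+1)\E[\nu]=O(rU)$. Each is audited with conditional probability at most $1/r$.
\end{proof}

\begin{lemma}\label{l:cq}
In a run, the expected number of steps and of CQs is
\[
 O\big((M+r)U+M\rho+\rho\log n\big).
\]
\end{lemma}

\begin{proof}
We first count the calls of \Fit\ that trim. Each one enlarges $R$ or strictly shrinks the set $p$ of its slot. In Step 1 this holds because $p_j\not\subseteq x$ before the call, whereas afterwards $p_j\subseteq x$, by \eqref{e:fit} and since $x$ respects $y_j$. In Step 3, if $R$ does not grow, the new $p_i$ is the old $u_i^\star$, a proper subset of the old $p_i$.

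Let $R_\infty$ be the final value of $R$. After a call that trims, \eqref{e:fit} and $p_i=y_i^\star$ give $p_i=(y_i\cap R_\infty)^\star$. Hence the values of $y_i\cap R_\infty$ after the calls that strictly shrink $p_i$ form a strictly decreasing sequence. There are at most $\rho+1$ such calls per slot. In all, at most $\rho+M(\rho+1)$ calls trim.

Every step is an SEQ, deletes a stored counterexample, makes an update, or makes a call that trims. This bounds the number of steps, by Lemmas~\ref{l:updates} and~\ref{l:eq}.

We keep the closures $u_i^\star$ in memory and ask for them again only when $u_i$ changes. Each variable added to $R$ then costs $O(\log n)$ queries for the search and $O(M)$ to refresh these closures. Apart from this, a step containing an update or an audit costs $O(M)$ queries, and any other step costs $O(1)$. Adding up gives the bound.
\end{proof}

\subsection{The Parameters and the Final Formula}

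\begin{proof}[Proof of Theorem~\ref{t:main}]
Make fresh runs with $M=1,2,4,\dots$, each with $r=M$ and $w_0=1/n$, until one receives YES. By Lemma~\ref{l:slots}, all runs have $M<2m$. Since $m\le\ell$ and $\rho\le\ell$, each has $U=O(\ell\log n)$. By Lemmas~\ref{l:eq} and~\ref{l:cq}, a run asks an expected $O(M\ell\log n)$ queries. The sum over all runs is $O(m\ell\log n)$.

Suppose now that $m$ and $k$ are given. Put $K=k\log(4n/k)$, so that $2k\le K\le2n$. Make a single run with
\begin{equation}\label{e:tuned}
 M=m,\qquad w_0=k/n,\qquad r=\lceil\rho/K\rceil .
\end{equation}
Then $U=O(mK)$ and $rU=O(m(\rho+K))=O(mn)$. Moreover $r\le m$, because $\rho\le mk$. So the expected total is again $O(m^2k\log n)$.

In both cases each step takes time polynomial in $m$ and $n$. The hypotheses have the stated form by Lemmas~\ref{l:slots} and~\ref{l:legal}. The last one is equivalent to $T$, and we convert it into the GD basis in polynomial time without further queries.
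\end{proof}

\section{Relationship with the Standard Query Model}

Simulating a single CQ can take exponentially many SMQs \cite{ABT}. However, the operations of Section~\ref{ss:slots} use only membership tests, so the algorithm itself can be adapted.

\begin{theorem}\label{t:smq}
Definite Horn formulas are learnable in expected polynomial time with an expected total of $O(m^2k\log n+mn)$ SMQs and SEQs. The hypotheses are definite Horn formulas with at most $m$ implications, and the output is always the GD basis. If $m$ and $k$ are given, an expected $O(m^2k\log(4n/k)+mn)$ SMQs and $O(mn)$ SEQs suffice.
\end{theorem}

\begin{proof}
Take $R=V$ and $\rho=n$. An appended slot starts with $p=V$. A slot inserted by $\Refine(i,\cdot)$ starts with a copy of $p_i$, and we call slot $i$ its parent. From then on, $p_i$ changes only in the following replacement for \Fit.

The subroutine $\Fit'(i,z)$ requires a closed set $z$ claimed by slot $i$. If $z\cap y_i$ is closed, it calls $\Promote(i,z\cap y_i)$. Otherwise it trims $y_i$ by $z$ and replaces $p_i$ by $p_i\cap z$. In the latter case $p_i$ remains a closed superset of $y_i$ and strictly shrinks. So at most $Mn$ calls of $\Fit'$ make no update.

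We make three changes to Algorithm~\ref{a:main}. First, Step 3 is dropped.

Second, a counterexample $x$ in Step 4 may now be closed. This happens exactly when it violates some implication $u_i\to p_i$ of $\hyp$. Then $p_i\not\subseteq x$ and $d_i(x)\le d_i(X_i)<1$, so slot $i$ claims $x$, and we call $\Fit'(i,x)$. Negative counterexamples are treated as before.

Third, when $x$ is stored in $B_i$, we record the current sets of all slots before $i$. Suppose that Step 1 later finds a slot $j<i$ that claims $x$. As in the proof of Lemma~\ref{l:eq}, slot $j$ is one of the recorded slots or descends from one through parents. Let $y^0\supseteq y_j$ and $p^0\supseteq p_j$ be the recorded sets of that slot. Ask an SMQ on $z=x\cap y^0$.
\begin{itemize}
\item If $z$ is closed, call $\Fit'(j,z)$. This is allowed, since $d_j(z)=d_j(x)<1$ and $p_j\not\subseteq z$.
\item If $z$ is negative, delete $x$. Since $p_j\not\subseteq x$, also $p^0\not\subseteq x$. So $x$ hit the recorded slot on arrival, and was bad.
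\end{itemize}

All other operations meet their requirements by the proof of Lemma~\ref{l:legal}, so Lemmas~\ref{l:slots} and~\ref{l:updates} apply. As only bad counterexamples are deleted, the proof of Lemma~\ref{l:eq} gives an expected $O(rU)$ negative counterexamples and $O(U)$ audits. Each closed counterexample causes a call of $\Fit'$. A step with an update or an audit costs $O(M)$ SMQs, and any other step costs $O(1)$. Hence a run asks an expected $O(rU+Mn)$ SEQs and $O((M+r)U+Mn)$ SMQs, and the latter also bounds its expected number of steps.

With $r=M$ and $w_0=1/n$ we have $U=O(\ell\log n+n)$, and doubling $M$ gives the first bound. With the parameters \eqref{e:tuned} we have $U=O(mK)$ and $rU=O(mn)$, which gives the second. The running time and the output are handled as in Theorem~\ref{t:main}.
\end{proof}

Table~\ref{tab} compares the algorithms. Its last bound is $O(m^2n)$ for every $k$, and it is also available with closure queries. If $T$ has $s$ occurrences of variables and every variable occurs, then $m,\ell,n\le s$. Both theorems then give $O(s^2\log s)$ queries, where the earlier bounds give $O(s^3)$.

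\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & CQs or SMQs & SEQs\\
\hline
AFP \cite{AFP} & $O(m^2n)$ SMQs & $O(mn)$\\
\textit{ClH} \cite{ABT} & $O(m^2n)$ CQs & $O(mn)$\\
Theorem~\ref{t:main} & $O(m^2k\log n)$ CQs & $O(\min(mn,\,m^2k\log n))$\\
Theorem~\ref{t:smq} & $O(m^2k\log(4n/k)+mn)$ SMQs & $O(mn)$\\
\hline
\end{tabular}
\caption{Query bounds. The last two rows are expectations, with $m$ and $k$ given.}
\label{tab}
\end{table}

The query bounds extend to general Horn formulas by the usual device of a variable for falsity; compare \cite{AB}. Add a variable $f$, replace each negative clause $\alpha\to\mathit{false}$ by $\alpha\to f$, and add $f\to V$. The models of this definite formula are those of the target together with $V\cup\{f\}$. Its SMQs can therefore be answered. So can its CQs, if the original oracle reports when a set has no model above it. For an SEQ, set $f$ to false in the hypothesis, which gives a Horn formula with at most $m+1$ implications. Either this formula is correct and we stop, or its counterexample is also a counterexample to the definite hypothesis.

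\section{Lower Bounds}

\subsection{Hypotheses of Bounded Size}

The pigeonhole step in the next proof is the one behind the Horn certificates of \cite{AFKS}.

\begin{theorem}\label{t:lower}
For every $\varepsilon\in(0,1)$ there are $c,k_0>0$ such that the following holds for all integers $m,k$ with $k_0\le k\le m^{1-\varepsilon}$. Consider a possibly randomized learner that uses CQs and SEQs, and whose hypotheses are Horn formulas with at most $m$ implications. For some teacher and some definite Horn target, it asks at least $c\,m^2k$ queries in expectation. This target has at most $m$ implications, at most $m$ variables, and antecedents of size at most $k$.
\end{theorem}

\begin{proof}
Put
\[
 N=\lfloor m/2\rfloor,\quad q=\lceil m^{\varepsilon/3}\rceil,\quad
 \gamma=\lceil3/\varepsilon\rceil,\quad t=2\lfloor k/(2\gamma)\rfloor,\quad h=Nt/2 .
\]
Take $k_0$ large. Then $m$ is large, $t\ge6$ and $h\ge m$.

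The variables are a special variable $f$ and $t$ disjoint \emph{columns}. Each column consists of $\gamma$ groups of $q$ variables. For any two variables in the same group, a \emph{background} implication says that together they imply their whole column. In each column fix $N$ distinct \emph{cells}, where a cell is a set with one variable from each group. This is possible since $q^\gamma\ge m$.

Independently for each column, assign its cells to the indices $1,\dots,N$ by a uniformly random bijection. The cells with index $i$ form \emph{row} $i$; let $\alpha_i$ be their union. The target consists of the background and the implications $\alpha_i\to f$. It has at most $N+kq^2/2\le m$ implications and at most $kq+1\le m$ variables. Its antecedents have size at most $t\gamma\le k$.

The teacher keeps a partition of the $2h$ cells into \emph{fragments}, initially singletons, each contained in a row. It consults the target only through \emph{comparisons}, which tell whether two fragments lie in the same row. After a successful comparison it merges the two fragments. We describe its strategy up to the $h$-th merge, after which it may answer in any valid way.

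For a CQ on $x$, let $\bar x$ be the closure of $x$ under the background. The answer is $\bar x\cup\{f\}$ if $\bar x$ contains some $\alpha_i$, and $\bar x$ otherwise. For each column, $\bar x$ contains either the whole column or at most one of its cells. If it contains no cell of some column, the answer is $\bar x$. Otherwise $\bar x$ contains some $\alpha_i$ exactly when the cells that it selects in the incomplete columns lie in one row. The teacher compares the fragments of these cells until they are all merged or one comparison fails.

For an SEQ with hypothesis $H$, associate with each fragment $F$ the set $x_F$ formed by the cells of $F$ and all the columns in which $F$ has no cell. This set satisfies the background and contains exactly one $\alpha_i$, that of the row of $F$. It is therefore negative. If $H$ accepts some $x_F$, the teacher returns it. Otherwise, as there are more than $h\ge m$ fragments, two sets $x_F$ and $x_{F'}$ violate the same implication of $H$. Then $H$ rejects $x_F\cap x_{F'}$. The teacher compares $F$ and $F'$. If they lie in different rows, then $x_F\cap x_{F'}$ satisfies the background and contains no $\alpha_i$. It is thus closed, and the teacher returns it. If they lie in the same row, the teacher merges them and tries again.

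So each query causes at most one failed comparison, and YES is never answered before the $h$-th merge.

Fix the random choices of the learner, and let the teacher break ties in a fixed way. The outcomes of the comparisons then determine the interaction up to the $h$-th merge. Let $L=\lfloor hN/(2e^3)\rfloor$. At most $\binom Lh\le(N/(2e^2))^h$ outcome sequences end with the $h$-th success and have length at most $L$. Each determines a partition into $h$ fragments. At most $N^h$ choices of the bijections put every one of these fragments inside a row, because the rows of the fragments determine the bijections. The total number of choices is $(N!)^t\ge(N/e)^{2h}$. The probability of reaching $h$ merges within $L$ comparisons is therefore at most
\[
 \left(\frac{N}{2e^2}\right)^h\left(\frac{e^2}{N}\right)^h=2^{-h}.
\]
With probability at least $1/2$, then, the learner asks more than $L-h$ queries, and $L-h=\Omega(m^2k/\gamma)$. Averaging over the random choices of the learner gives a fixed target as required.
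\end{proof}

\subsection{Membership versus Closure Queries}

The term $mn$ in Theorem~\ref{t:smq} cannot be removed. For deterministic learners this follows from the Vapnik-Chervonenkis bound of Maass and Tur\'an \cite{MT}. We give a direct argument that covers randomized learners.

\begin{proposition}
For $n>m$, learning definite Horn formulas with $m$ implications and $k=1$ takes an expected $\Omega(m(n-m))$ SMQs and SEQs, whatever hypotheses are allowed.
\end{proposition}

\begin{proof}
Write $V=\{a_1,\dots,a_m\}\cup W$ with $|W|=n-m$. Consider the targets $\{a_i\to\{a_i\}\cup\beta_i\}_i$ with $\beta_i\subseteq W$. They correspond bijectively to the $2^D$ labelings of the $D=m(n-m)$ test sets $\{a_i\}\cup(W\setminus\{v\})$, where $v\in W$. Order the test sets. On an SEQ, the teacher returns the first misclassified test set that comes after all those it has already returned.

At the first SEQ for which there is no such set, the history and the hypothesis determine all the labels. So, for fixed random choices of the learner, a target learned within $Q=\lfloor D/10\rfloor$ queries is determined by at most $Q$ membership answers and a collection of at most $Q$ test sets. There are at most $2^Q\sum_{j\le Q}\binom Dj\le2^{0.6D}$ such targets. A uniformly random target thus needs more than $Q$ queries with probability at least $1-2^{-0.4}$.
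\end{proof}

By Theorem~\ref{t:main}, the same targets are learned with $O(m^2\log n)$ CQs and SEQs. For fixed $m$, closure queries thus give an exponential saving over membership queries even when equivalence queries are available.

\section{Related Open Problems}

The following questions are not settled here.
\begin{itemize}
\item Can a deterministic polynomial-time learner with Horn hypotheses achieve the bound of Theorem~\ref{t:main}?
\item Can the logarithmic gap between Theorems~\ref{t:main} and~\ref{t:lower} be closed?
\item Theorem~\ref{t:lower} restricts the size of the hypotheses. Can a polynomial-time learner with larger hypotheses use a number of queries nearly linear in the length of the target?
\end{itemize}

\end{document}
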